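# Learning rotations with exactly optimal anytime regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazan, Kale and Warmuth [HKW10b] showed that rotations of $\mathbb R^n$ can be learned online with expected regret $2\sqrt{nT}$ against the best orthogonal matrix, if the number of rounds $T$ is known. We give an algorithm that does not know $T$ and has expected regret at most $\gamma_n\sqrt T$ for every $T$. Here $\gamma_n$ is the root of an explicit equation and satisfies $\sqrt n<\gamma_n\le\sqrt n+\frac12$. We prove that in every dimension, no algorithm that is ignorant of $T$ has a smaller constant against the best orthogonal matrix. A second algorithm has expected regret $\gamma_n\sqrt{L}+O(n)$, where $L$ is the loss of that matrix, and knows neither $T$ nor $L$. This gives the bound asked for at the end of [HKW10b], with the best leading constant available to an untuned algorithm.

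## 1 Description of the Problem and Results

In round $t$ the learner receives a unit vector $x_t\in\mathbb R^n$, where $n\ge2$, and chooses a random rotation $R_t$. It then sees a unit vector $y_t$ and pays $L_t(R_t)=\frac12\|R_tx_t-y_t\|^2=1-R_t\bullet H_t$, where $H_t=y_tx_t^\top$ and $\bullet$ is the entrywise inner product. The examples are fixed independently of the learner's coin flips. As in Theorems 3 and 4 of [HKW10b], regret is measured against the orthogonal group $\mathcal O(n)$.

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\star$ for the spectral, Frobenius and trace norms, and $\sigma_1\ge\dots\ge\sigma_n$ for singular values. With $S_t=H_1+\dots+H_t$, the best orthogonal matrix has loss
$$L_T^\star=T-\|S_T\|_\star\le T .$$

We use the rounding of [HKW10b, Lemma 1 and Section 3.1]. Every $W_t$ with $\|W_t\|\le1$ is the mean of a random orthogonal matrix, and that matrix can be replaced by a rotation that acts in the same way on $x_t$. It is therefore enough to choose such matrices $W_t$, and then
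$$\mathbf E[\mathrm{Regret}_T]=\|S_T\|_\star-\sum_{t=1}^TW_t\bullet H_t. \tag{1}$$
All results about $\mathcal O(n)$ also hold for $n=1$ if the learner may predict with orthogonal matrices.

Let $\gamma_n$ be the unique positive root of the increasing function
$$I_n(\gamma)=\int_0^\infty\Big(\cosh^n(\lambda\gamma/n)\,e^{-\lambda^2/2}-1\Big)\frac{d\lambda}{\lambda^2}. \tag{2}$$
Numerically, $\gamma_1\approx1.307$, $\gamma_2\approx1.724$ and $\gamma_3\approx2.04$. Appendix A shows that $\sqrt n<\gamma_n\le\sqrt n+\frac12$, and that $\gamma_n-\sqrt n$ converges to a constant $\kappa\approx0.312$.

Call an algorithm *anytime* if its only advance information is $n$. We prove three results.

* There is an anytime algorithm with $\mathbf E[\mathrm{Regret}_T]\le\gamma_n\sqrt T$ for all $T$ (Theorem 4).
* There is an anytime algorithm with $\mathbf E[\mathrm{Regret}_T]\le\gamma_n\sqrt{L_T^\star}+O(n)$ for all $T$ (Theorem 9).
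* No anytime algorithm achieves either bound with a constant below $\gamma_n$, even if an arbitrary function of $n$ is added to the bound (Theorem 5).

**Earlier work.** The order $\sqrt{nT}$ is optimal [HKW10a, HKW16]. If $T$ is known, gradient descent started at the zero matrix has regret $\sqrt{nT}$. Kotłowski and Warmuth [KW11] solved the known-horizon game for rotations of the plane.

For unknown $T$, the best bound we know of has leading term $\sqrt{2nT}$. It follows from dual averaging [Nes09], and it is the worst case of the adaptive bound of Jiang et al. [JMMM26]. Our bound is smaller in every dimension, by a factor tending to $\sqrt2$. It exceeds the known-horizon bound $\sqrt{nT}$ by at most $\frac12\sqrt T$, and Theorem 5 shows that the excess cannot be reduced.

Loss-dependent bounds for matrix problems, and gradient descent for rotations, are studied in Nie's thesis [Nie15]. To our recollection it obtains the order $\sqrt{nL}+n$ with a tuned learning rate. We claim no novelty for this order of growth. The contribution of Theorem 9 is the exact constant without tuning.

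The closest work is that of Harvey, Liaw, Perkins and Randhawa [HLPR20], who found the optimal anytime regret for two experts. Their theorem corresponds to the case $n=1$ of Theorems 4 and 5, and $\gamma_1$ is a constant of Davis [Dav76]. We take from them the idea of stopping a random adversary at a square-root boundary.

Several other tools are borrowed. Saunderson, Parrilo and Willsky [SPW15] used the Clifford algebra representation of Section 2 to describe the convex hull of the rotations. The Golden–Thompson step is the usual one for matrix exponential weights [TRW05]. Mixtures over the learning rate go back to [RS70]; see [KvE15] for experts and [GLWZ25] for density matrices. Smoothing a potential by infimal convolution is discussed in [ALST14].

## 2 A Potential via Anticommuting Matrices

For a square matrix with SVD $Z=\sum_j\sigma_ju_jv_j^\top$, define
$$F(Z)=\prod_{j=1}^n\cosh\sigma_j,\qquad \tanh Z=\sum_{j=1}^n\tanh(\sigma_j)\,u_jv_j^\top .$$
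The inequality in the next lemma is an identity when $Z$ is diagonal and $x=y$ is a coordinate vector. This is why an adversary using only coordinate vectors will match our upper bound.

**Lemma 1** *The function $F$ is smooth and convex, and $\nabla F(Z)=F(Z)\tanh Z$. For all unit vectors $x,y$ and all real $\lambda$,*
$$F(Z+\lambda yx^\top)\le F(Z)\Big(\cosh\lambda+\sinh\lambda\cdot y^\top(\tanh Z)\,x\Big).$$

**Proof:** Let $A_1,\dots,A_n,B_1,\dots,B_n$ be pairwise anticommuting Hermitian matrices of order $2^n$ that square to the identity, such as the Jordan–Wigner matrices. Put $A(u)=\sum_ju^{(j)}A_j$ and $B(v)=\sum_kv^{(k)}B_k$, where superscripts denote coordinates. The linear map
$$\Gamma(Z)=\mathrm i\sum_{j,k}Z_{jk}A_jB_k$$
takes Hermitian values. For unit vectors $x,y$, the matrix $\Gamma(yx^\top)=\mathrm iA(y)B(x)$ squares to the identity.

Take an SVD of $Z$. The $2n$ matrices $A(u_j),B(v_j)$ again anticommute and square to the identity. Hence the matrices $P_j=\Gamma(u_jv_j^\top)$ commute, and
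$$e^{\Gamma(Z)}=\prod_j(I\cosh\sigma_j+P_j\sinh\sigma_j).$$
A product of a positive even number of distinct members of the family $A(u_j),B(v_j)$ has trace zero, because moving the first factor to the end changes its sign. Let $\overline{\mathrm{tr}}=2^{-n}\mathrm{tr}$. Expanding the product gives
$$\overline{\mathrm{tr}}\,e^{\Gamma(Z)}=F(Z),\qquad \overline{\mathrm{tr}}\big(e^{\Gamma(Z)}\Gamma(H)\big)=F(Z)\,(\tanh Z)\bullet H .$$
The second identity follows first for the basis matrices $H=u_jv_k^\top$, and then for all $H$ by linearity.

The trace of the exponential is smooth and convex on Hermitian matrices, and its derivative at $X$ in direction $Y$ is $\mathrm{tr}(e^XY)$. This proves the first sentence of the lemma.

The Golden–Thompson inequality states that $\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y)$ for Hermitian $X,Y$ [Bha97]. Apply it with $X=\Gamma(Z)$ and $Y=\lambda\Gamma(yx^\top)$, and use $e^Y=I\cosh\lambda+\Gamma(yx^\top)\sinh\lambda$. ■

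The matrices of order $2^n$ occur only in this proof. Let $a=\gamma_n/n$, and choose $c_n>0$ so that
$$p(\xi)=c_n\cosh^n(a\xi)\,\frac{\tanh(a\xi)}{\xi}\,e^{-\xi^2/2}$$
is a probability density on $(0,\infty)$. For $\ell>0$, define the potential
$$\Phi_\ell(Z)=c_n\int_0^\infty\Big(F(\mu Z)\,e^{-\lambda^2\ell/2}-1\Big)\frac{d\lambda}{\lambda^2}. \tag{3}$$
We use two versions. The *plain* potential has $\mu=\lambda$ and is used in Section 3. The *damped* potential has $\mu=\lambda/(1+2\lambda)$ and is used in Section 4.

We have $0\le\ln F(\mu Z)\le\min\{\mu\|Z\|_\star,\ \mu^2\|Z\|_F^2/2\}$. So (3) converges, and it can be differentiated in $Z$ under the integral sign. Both versions are convex. If $Z=\sum_jz_ju_jv_j^\top$ is an SVD, then
$$\nabla\Phi_\ell(Z)=\sum_jw_ju_jv_j^\top,\qquad w_j=c_n\int_0^\infty F(\mu Z)\,e^{-\lambda^2\ell/2}\,\mu\tanh(\mu z_j)\,\frac{d\lambda}{\lambda^2}. \tag{4}$$

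**Lemma 2** *The plain potential satisfies $\Phi_\ell(Z)\ge\|Z\|_\star-\gamma_n\sqrt\ell$. The damped potential satisfies*
$$\Phi_\ell(Z)\ge\Big(1-\frac{2(\gamma_n+1)}{\sqrt\ell}\Big)\|Z\|_\star-\gamma_n\sqrt\ell .$$

**Proof:** Choose an orthogonal $Q$ with $Q\bullet Z=\|Z\|_\star$, and put $\xi=\lambda\sqrt\ell$. The tangent plane of $F$ at $a\xi Q$ gives
$$F(\mu Z)\ge\cosh^n(a\xi)\Big(1+\tanh(a\xi)\big(\mu\|Z\|_\star-\lambda\gamma_n\sqrt\ell\big)\Big).$$
Substituting this in (3) yields
$$\Phi_\ell(Z)\ge c_n\sqrt\ell\,I_n(\gamma_n)+\|Z\|_\star\int_0^\infty\frac\mu\lambda\,p(\xi)\,d\xi-\gamma_n\sqrt\ell .$$
Since $I_n(\gamma_n)=0$, the plain case follows.

In the damped case $\mu/\lambda\ge1-2\xi/\sqrt\ell$, so it suffices to show that the mean $m$ of $p$ is at most $\gamma_n+1$. As $\tanh(a\xi)/\xi$ is decreasing, $p'(\xi)/p(\xi)\le\gamma_n-\xi$. Integration by parts gives $1=-\int_0^\infty\xi p'(\xi)\,d\xi\ge m^2-\gamma_nm$, which implies the bound. ■

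The gradient (4) may have spectral norm greater than 1. We correct this by capping singular values. For $S=\sum_j\sigma_ju_jv_j^\top$, let $S^\theta=\sum_j\min\{\sigma_j,\theta\}u_jv_j^\top$.

If $\|\nabla\Phi_\ell(S)\|\le1$, set $\theta=\infty$. Otherwise let $\theta\in(0,\sigma_1)$ solve $\|\nabla\Phi_\ell(S^\theta)\|=1$. There is exactly one solution, since by (4) this norm increases continuously and strictly from zero. We call $\theta$ the *threshold* and write $\mathrm{cap}_\ell(S)=S^\theta$.

**Lemma 3** *For either potential, the minimum in*
$$\Psi_\ell(S)=\min_{Z}\big\{\Phi_\ell(Z)+\|S-Z\|_\star\big\}$$
*is attained at $Z=\mathrm{cap}_\ell(S)$.*

**Proof:** Let $Z=\mathrm{cap}_\ell(S)$ and $W=\nabla\Phi_\ell(Z)$. Then $\|W\|\le1$, and $w_j=1$ whenever $\sigma_j\ge\theta$. Hence $W\bullet(S-Z)=\|S-Z\|_\star$. For any $Z'$, convexity and norm duality give
$$\Phi_\ell(Z')+\|S-Z'\|_\star\ge\Phi_\ell(Z)+W\bullet(Z'-Z)+W\bullet(S-Z')=\Phi_\ell(Z)+\|S-Z\|_\star .\qquad■$$

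## 3 Optimal Anytime Regret via Capping

In this section $\Phi$ is the plain potential.

**Algorithm 1** Capped mixture

1. Set $W_1=0$ and $S_0=0$. For $t=1,2,\dots$, perform steps 2–4.
2. Receive $x_t$, round $W_t$ to a rotation, predict, and receive $y_t$.
3. Set $S_t=S_{t-1}+y_tx_t^\top$ and $Z_t=\mathrm{cap}_t(S_t)$.
4. Set
$$W_{t+1}=c_n\int_0^\infty F(\lambda Z_t)\,e^{-\lambda^2(t+1)/2}\,\sinh\lambda\,\tanh(\lambda Z_t)\,\frac{d\lambda}{\lambda^2}.$$

**Theorem 4** *For every sequence of examples and every $T\ge1$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\mathbf E[L_t(R_t)]-\min_{U\in\mathcal O(n)}\sum_{t=1}^TL_t(U)\ \le\ \gamma_n\sqrt T\ \le\ \Big(\sqrt n+\frac12\Big)\sqrt T .$$

**Proof:** We have $\sinh\lambda\le\lambda\cosh\lambda\le\lambda e^{\lambda^2/2}$. Comparing singular values with (4) shows that $\|W_{t+1}\|\le\|\nabla\Phi_t(Z_t)\|\le1$, so the rounding is possible.

Lemma 1 and $\cosh\lambda\le e^{\lambda^2/2}$ give
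$$F\big(\lambda(Z_t+H_{t+1})\big)\le F(\lambda Z_t)\Big(e^{\lambda^2/2}+\sinh\lambda\,\tanh(\lambda Z_t)\bullet H_{t+1}\Big).$$
Substituting in (3), we get $\Phi_{t+1}(Z_t+H_{t+1})\le\Phi_t(Z_t)+W_{t+1}\bullet H_{t+1}$. By Lemma 3,
$$\Psi_{t+1}(S_{t+1})\le\Phi_{t+1}(Z_t+H_{t+1})+\|S_t-Z_t\|_\star\le\Psi_t(S_t)+W_{t+1}\bullet H_{t+1}.$$
In the first round, $\Psi_1(S_1)\le\Phi_1(H_1)\le0=W_1\bullet H_1$, because $F(\lambda H_1)=\cosh\lambda$. Summing, and then using Lemma 2 and the triangle inequality,
$$\sum_{t=1}^TW_t\bullet H_t\ge\Psi_T(S_T)\ge\|S_T\|_\star-\gamma_n\sqrt T .$$
The theorem follows from (1) and Lemma 10(a) in the appendix. ■

We state the algorithms in exact arithmetic. Each round requires one SVD and one monotone search for a scalar threshold. All integrals are one-dimensional, and their integrands can be evaluated from the singular values in $O(n)$ operations.

### 3.1 A Matching Lower Bound

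The adversary runs a random walk on each diagonal entry of $S_t$. It brings all $n$ singular values to the same level before raising that level.

**Theorem 5** *Let $0\le\gamma<\gamma_n$ and let $C$ be any real number. For every anytime algorithm there are a $T$ and a sequence of $T$ examples such that*
$$\mathbf E[\mathrm{Regret}_T]>\gamma\sqrt T+C\ge\gamma\sqrt{L_T^\star}+C .$$

**Proof:** Suppose not. Let $\bar y_t$ be the learner's prediction averaged over its own randomness, and let $G_t=\sum_{s\le t}\bar y_s\cdot y_s$. Then, on every sequence and for every $t\ge1$,
$$G_t\ge\|S_t\|_\star-\gamma\sqrt t-C. \tag{5}$$

*The sequence.* Generate examples in phases $m=1,2,\dots$. In phase $m$, take $i=1,\dots,n$ in turn, and present $x_t=e_i$ and $y_t=\pm e_i$ with independent fair signs until $|(S_t)_{ii}|=m$. Let $\tau_m$ be the last round of phase $m$, and let $\tau_0=0$.

A simple random walk needs $m^2$ steps on average to reach $\pm m$. Thus $\mathbf E\tau_m=nm^2$, and $\|S_{\tau_m}\|_\star=nm$. The process $G_t$ is a martingale with bounded increments. For each $\lambda$, the process $F(\lambda S_t)/\cosh^t\lambda$ is also a martingale, and it is bounded up to time $\tau_k$ for each fixed $k$.

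*A test function.* Fix $\gamma<\gamma'<\gamma''<\gamma_n$ and define
$$X(m,t)=\int_0^\infty\Big(1-\frac{\cosh^n(\lambda m)}{\cosh^t\lambda}\Big)\frac{d\lambda}{\lambda^2}.$$
If $0\le nm\le\gamma''\sqrt t$, then
$$\frac{X(m,t)}{\sqrt t}\ge\int_0^\infty\Big(1-\frac{\cosh^n(\xi\gamma''/n)}{\cosh^t(\xi/\sqrt t)}\Big)\frac{d\xi}{\xi^2}.$$
The last integral converges for $\sqrt t\ge\gamma''$. Since $u^{-2}\ln\cosh u$ is decreasing, $\cosh^t(\xi/\sqrt t)$ increases to $e^{\xi^2/2}$ as $t\to\infty$. So the integral increases to $-I_n(\gamma'')>0$. Hence there is an $\varepsilon>0$ such that, for every sufficiently large $t_0$,
$$X(m,t)\ge\varepsilon\sqrt t\qquad\text{whenever }t\ge t_0\text{ and }0\le nm\le\gamma''\sqrt t. \tag{6}$$
We also require $(\gamma''-\gamma')\sqrt{t_0}\ge n$.

*The stopping rule.* Let $\nu$ be the first $m\ge1$ with $nm\ge\gamma'\sqrt{t_0+\tau_m}$, or $\infty$ if there is none. Let $\nu_k=\min\{\nu,k\}$. For $1\le m\le\nu$,
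$$nm\le\gamma'\sqrt{t_0+\tau_{m-1}}+n\le\gamma''\sqrt{t_0+\tau_m}. \tag{7}$$
Optional stopping for each $\lambda$, followed by Fubini's theorem, gives
$$\mathbf E\,X(\nu_k,\,t_0+\tau_{\nu_k})=X(0,t_0)<\infty.$$
Fubini's theorem applies because the expected absolute value of the parenthesis in the definition of $X$ is at most
$$\min\Big\{2,\ \cosh^n(\lambda k)-1+\tfrac12\lambda^2(t_0+nk^2)\Big\}.$$
By (6) and (7), $\varepsilon n\,\mathbf E\nu_k\le\gamma''X(0,t_0)$ for all $k$. Therefore $\mathbf E\nu<\infty$.

*The contradiction.* Since $\mathbf E\tau_k<\infty$, optional stopping also gives $\mathbf EG_{\tau_{\nu_k}}=0$. By (5), $n\mathbf E\nu_k\le\gamma\,\mathbf E\sqrt{\tau_{\nu_k}}+C$. Letting $k\to\infty$ and using the definition of $\nu$,
$$n\,\mathbf E\nu\le\gamma\,\mathbf E\sqrt{\tau_\nu}+C\le\frac{\gamma}{\gamma'}\,n\,\mathbf E\nu+C .$$
Since $n\nu\ge\gamma'\sqrt{t_0}$, this implies $C\ge(\gamma'-\gamma)\sqrt{t_0}$, which is false for large $t_0$. ■

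## 4 Small-Loss Regret via a Slower Clock

In this section $\Phi$ is the damped potential. We replace the round counter by a clock $\ell_t$, which advances by less than 1 when the example agrees with the large singular directions of $S_{t-1}$. Write $r_+=\max\{r,0\}$.

**Algorithm 2** Capped mixture with a loss clock

1. Set $S_0=0$ and $\ell_0=4n$. For $t=1,2,\dots$, perform steps 2–5.
2. Compute an SVD $S_{t-1}=\sum_j\sigma_ju_jv_j^\top$, the matrix $Z=\mathrm{cap}_{\ell_{t-1}}(S_{t-1})$, and its threshold $\theta$.
3. Receive $x_t$, round $W_t=\nabla\Phi_{\ell_{t-1}}(Z)$ to a rotation, predict, and receive $y_t$.
4. Set $q_t=1-\sum_{j:\,\sigma_j\ge9\theta}\big((u_j\cdot y_t)(v_j\cdot x_t)\big)_+$.
5. Set $S_t=S_{t-1}+y_tx_t^\top$ and $\ell_t=\ell_{t-1}+q_t$.

By construction $\|W_t\|\le1$, and $q_t\in[0,1]$ by the Cauchy–Schwarz inequality. We first show that the clock advances fast enough to pay for each round.

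**Lemma 6** *In every round, $\Psi_{\ell_t}(S_t)\le\Psi_{\ell_{t-1}}(S_{t-1})+W_t\bullet H_t$.*

**Proof:** Write $S=S_{t-1}$ and $\ell=\ell_{t-1}$, and drop the other time indices. Work in the singular bases of $S$, so that $S$, $Z$, $W$ and $N=S-Z$ are nonnegative diagonal matrices. In this proof, subscripts on $x$ and $y$ refer to coordinates.

Let $J=\{j:\sigma_j\ge9\theta,\ x_jy_j>0\}$ and let $K$ be its complement. Write $x_J$ for $x$ with the coordinates outside $J$ set to zero. Put
$$H'=y_Kx_K^\top,\quad E=H-H',\quad s=\|x_K\|\|y_K\|,\quad\rho=x_J\cdot y_J=1-q,\quad\delta=q-s^2 .$$
Cauchy–Schwarz gives $s+\rho\le1$, so $\delta\in[0,1]$. Since $W_{jj}=1$ on $J$, we have $W\bullet H=W\bullet H'+\rho$.

Now $S+H=(Z+H')+(N+E)$. By Lemma 3, it therefore suffices to prove
$$\Phi_{\ell+q}(Z+H')\le\Phi_\ell(Z)+W\bullet H'-\frac{\delta}{4\theta}, \tag{8}$$
$$\|N+E\|_\star\le\|N\|_\star+\rho+\frac{\delta}{4\theta}. \tag{9}$$
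If $\theta=\infty$, then $J$ is empty, $\delta=0$, and we read $\delta/(4\theta)$ as zero.

*Proof of (8).* We have $\mu<\frac12$ and $\mu^2/(1-\mu)\le\lambda^2$. The inequality $\ln(1+u)\ge u-\frac{u^2}{2(1-|u|)}$, valid for $|u|<1$, then gives
$$e^{\pm\mu s}\le e^{\lambda^2s^2/2}(1\pm\mu s).$$
Choose $\omega\in[-1,1]$ with $\omega s=\tanh(\mu Z)\bullet H'$. Average these two inequalities with weights $(1\pm\omega)/2$ and apply Lemma 1 to get
$$F\big(\mu(Z+H')\big)e^{-\lambda^2q/2}\le F(\mu Z)\,(1+\mu\omega s)\,e^{-\lambda^2\delta/2}.$$
Here $1+\mu\omega s\ge\frac12$, and $1-e^{-\lambda^2\delta/2}\ge\delta\lambda^2/(2+\lambda^2)\ge\delta\mu^2/2$. So the right side is at most $F(\mu Z)(1+\mu\omega s-\delta\mu^2/4)$. Substituting in (3),
$$\Phi_{\ell+q}(Z+H')\le\Phi_\ell(Z)+W\bullet H'-\frac\delta4\,c_n\int_0^\infty F(\mu Z)e^{-\lambda^2\ell/2}\mu^2\,\frac{d\lambda}{\lambda^2}.$$
If $\theta<\infty$, then $z_1=\theta$ and $w_1=1$ in (4). Since $\tanh(\mu\theta)\le\mu\theta$, the last integral multiplied by $c_n$ is at least $1/\theta$. This proves (8).

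*Proof of (9).* If $J$ is empty then $E=0$ and (9) holds. Otherwise put $\alpha=\|x_J\|>0$, $\beta=\|y_J\|$ and $E'=E-(\beta/\alpha)x_Jx_J^\top$. Direct expansion, using $s^2=(1-\alpha^2)(1-\beta^2)$, gives
$$\|E'\|_F^2=\alpha^2+\beta^2-2\alpha\beta\rho=2\delta-(\alpha-\beta)^2-2(1-\alpha\beta)(\alpha\beta-\rho)\le2\delta .$$

Let $Q$ be orthogonal, and put $D=Q-I$ and $d=\big(2\sum_{j\in J}(1-Q_{jj})\big)^{1/2}$. The rows of $D$ indexed by $J$ have total squared length $d^2$, and so do the columns indexed by $J$. The matrix $E'$ vanishes on $K\times K$, and $x_J^\top Dx_J\le0$. Hence
$$D\bullet E\le D\bullet E'\le\sqrt2\,d\,\|E'\|_F\le2d\sqrt\delta .$$
Also $D\bullet N\le-4\theta d^2$, because $N_{jj}\ge8\theta$ on $J$. Therefore
$$Q\bullet(N+E)\le\mathrm{tr}\,N+\mathrm{tr}\,E+2d\sqrt\delta-4\theta d^2\le\|N\|_\star+\rho+\frac{\delta}{4\theta}.$$
Maximizing over $Q$ gives (9). ■

Next we bound the singular values of a capped matrix.

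**Lemma 7** *There is an absolute constant $C_1$ such that, for all $\ell\ge4n$ and all $S$, the singular values of $Z=\mathrm{cap}_\ell(S)$ satisfy $z_k<C_1\sqrt{\ell/k}$. In particular, $\|Z\|_\star\le2C_1\sqrt{n\ell}$.*

**Proof:** Let $\lambda_0=\sqrt{k/\ell}\le\frac12$, and suppose $z_k\ge C_1/\lambda_0$. For $\lambda\in[\lambda_0,2\lambda_0]$ we have $\mu\ge\lambda/3$ and $\lambda^2\ell/2\le2k$, and $\mu z_j\ge C_1/3$ for $j\le k$. Restricting (4) to this interval gives
$$w_k\ge c_n\big(e^{-2}\cosh(C_1/3)\big)^k\tanh(C_1/3)\,\frac{\ln2}3 .$$
By Lemma 10(b), $\inf_nc_n>0$. So for a large enough absolute constant $C_1$, this contradicts $w_k\le1$. The last claim follows from $\sum_{k\le n}k^{-1/2}\le2\sqrt n$. ■

We can now show that the clock does not run far ahead of the best loss. We use a standard consequence of Mirsky's inequality [Mir60] and weak majorization: for every convex nondecreasing $f$ on $[0,\infty)$ and all square matrices $A,B$ of the same size,
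$$\sum_kf\big(|\sigma_k(A)-\sigma_k(B)|\big)\le\sum_kf\big(\sigma_k(A-B)\big). \tag{10}$$

**Lemma 8** *For every $T$, we have $\sqrt{\ell_T}\le\sqrt{L_T^\star}+(18C_1+6)\sqrt n$.*

**Proof:** For $\ell\ge4n$, let $r_k=9C_1\sqrt{\ell/k}$ and $\eta=\sqrt{n/\ell}$, and define
$$h_\ell(S)=\frac1\eta\sum_k\ln\cosh\big(\eta\,(\sigma_k(S)-r_k)_+\big).$$
This is nonincreasing in $\ell$, because $\eta^{-1}\ln\cosh(\eta u)$ is nondecreasing in both $\eta>0$ and $u\ge0$. Since $\ln\cosh u\ge u-1$,
$$h_\ell(S)\ge\|S\|_\star-(18C_1+1)\sqrt{n\ell}. \tag{11}$$

Fix a round, with the notation and bases of Lemma 6. Let $M=\mathrm{diag}\big((\sigma_k-r_k)_+\big)$. The diagonal entries $\min\{\sigma_k,r_k\}$ of $S-M$ are nonincreasing, so $\sigma_k(S-M)\le r_k$. Apply (10) to $S+H$ and $S-M$, and then use Lemma 1:
$$\eta\,h_\ell(S+H)\le\ln F\big(\eta(M+H)\big)\le\eta\,h_\ell(S)+\ln(\cosh\eta+\omega\sinh\eta),$$
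where now $\omega=\sum_k\tanh(\eta M_{kk})\,x_ky_k$.

If $M_{kk}>0$, Lemma 7 gives $\sigma_k>r_k>9\min\{\sigma_k,\theta\}$, which forces $\sigma_k>9\theta$. Hence $\omega\le1-q$, and
$$\ln(\cosh\eta+\omega\sinh\eta)\le\ln(e^\eta-q\sinh\eta)\le\eta-\frac q2(1-e^{-2\eta})\le\eta(1-q+q\eta).$$
Together with monotonicity in $\ell$, this shows
$$h_{\ell_t}(S_t)-h_{\ell_{t-1}}(S_{t-1})\le1-q_t+q_t\sqrt{n/\ell_{t-1}} .$$

Since $\ell_t\le\frac54\ell_{t-1}$, we have $q_t/\sqrt{\ell_{t-1}}\le3(\sqrt{\ell_t}-\sqrt{\ell_{t-1}})$. Summing over the rounds gives
$$h_{\ell_T}(S_T)\le T-(\ell_T-4n)+3\sqrt{n\ell_T}.$$
Combine this with (11) and $4n\le2\sqrt{n\ell_T}$ to get $\ell_T\le L_T^\star+(18C_1+6)\sqrt{n\ell_T}$. Solving the quadratic inequality proves the lemma. ■

**Theorem 9** *There is an absolute constant $C_2$ such that, for every sequence of examples and every $T\ge1$, Algorithm 2 satisfies*
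$$\sum_{t=1}^T\mathbf E[L_t(R_t)]-L_T^\star\ \le\ \gamma_n\sqrt{L_T^\star}+C_2\,n .$$

**Proof:** Since $\Psi_{\ell_0}(0)\le\Phi_{\ell_0}(0)\le0$, Lemma 6 gives $\sum_tW_t\bullet H_t\ge\Psi_{\ell_T}(S_T)$. Lemmas 2, 3 and 7 give
$$\Psi_{\ell_T}(S_T)\ge\|S_T\|_\star-\gamma_n\sqrt{\ell_T}-4C_1(\gamma_n+1)\sqrt n .$$
Now apply (1), Lemma 8 and $\gamma_n\le\frac32\sqrt n$. ■

The leading constant is optimal by Theorem 5. The order of the additive term is also optimal. On the examples $x_t=e_t$, $y_t=\pm e_t$ for $t\le n$, we have $L_n^\star=0$, while every learner has average loss $n$ over the random signs.

## 5 A Remaining Question

Suppose the comparator is restricted to $\mathcal{SO}(n)$. Theorems 4 and 9 still hold, since this can only lower the regret and raise the best loss.

Theorem 5 holds with $\gamma_{n-1}$ in place of $\gamma_n$. To see this, run its adversary on the first $n-1$ coordinates, and choose the last diagonal entry of the best sign matrix to make the determinant 1.

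The optimal anytime constant against rotations therefore lies in $[\gamma_{n-1},\gamma_n]$, and so it is also $\sqrt n+\kappa+o(1)$. We have not determined its exact value for fixed $n$.

## A The Constants

Let $\bar\epsilon$ be the average of $n$ independent fair signs. Then $\cosh^n(\lambda\gamma/n)=\mathbf E\cosh(\lambda\gamma\bar\epsilon)$, and termwise integration of (2) gives
$$I_n(\gamma)=\sqrt{\frac\pi2}\left(-1+\sum_{k\ge1}\frac{\mathbf E[\bar\epsilon^{2k}]\,(\gamma^2/2)^k}{k!\,(2k-1)}\right).$$
So $I_n$ increases continuously and strictly from a negative value to infinity, and $\gamma_n$ is well defined. The values of $\gamma_1,\gamma_2,\gamma_3$ in Section 1 come from this series.

**Lemma 10** *(a) For all $n\ge1$, we have $\sqrt n<\gamma_n\le\sqrt n+1/(3-n^{-1/2})\le\sqrt n+\frac12$.*

*(b) We have $\inf_nc_n>0$.*

*(c) The difference $\gamma_n-\sqrt n$ converges to the unique solution $\kappa$ of*
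$$\int_0^\infty\big(e^{\kappa w^2-w^4/12}-1\big)\frac{dw}{w^2}=0 .$$

**Proof:** (a) Since $\cosh u<e^{u^2/2}$ for $u>0$, we have $I_n(\sqrt n)<0$. This gives the lower bound.

Put $b=n/\gamma_n^2$ and $f_n(u)=n(\ln\cosh u-bu^2/2)$. The substitution $u=a\lambda$ turns the definitions of $\gamma_n$ and $c_n$ into
$$\int_0^\infty\big(e^{f_n(u)}-1\big)\frac{du}{u^2}=0,\qquad\frac1{c_n}=\int_0^\infty e^{f_n(u)}\,\frac{\tanh u}u\,du. \tag{12}$$
The inequality $\tanh u\ge u/(1+u^2/3)$ follows by comparing the power series of $u\cosh u$ and $(1+u^2/3)\sinh u$. Integrating it, and using $\ln(1+z)\ge z/(1+z/2)$ for $z\ge0$, we get
$$\ln\cosh u\ge\frac32\ln\Big(1+\frac{u^2}3\Big)\ge\frac{u^2/2}{1+u^2/6}.$$

In the first integral of (12), use $e^{f_n}-1\ge f_n$ on $[0,R]$ and $e^{f_n}-1\ge-1$ beyond $R$. By Jensen's inequality,
$$0\ge\frac n2\int_0^R\Big(\frac1{1+u^2/6}-b\Big)du-\frac1R\ge\frac{nR}2\Big(\frac1{1+R^2/18}-b\Big)-\frac1R .$$
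Take $\varepsilon=1/(3\sqrt n)$ and $R^2=18\varepsilon/(1-\varepsilon)$. The inequality becomes $b\ge(1-\varepsilon)^2$. Hence $\gamma_n\le\sqrt n/(1-\varepsilon)$, which is the upper bound.

(b) There is an absolute $c_0>0$ such that $\ln\cosh u\le u^2/2-c_0\min\{u^2,u^4\}$ for all $u$. Also $\ln\cosh u\ge u^2/2-u^4/12$. By (a), $0\le1-b\le1/\sqrt n$. So $g_n(w)=f_n(n^{-1/4}w)$ satisfies
$$-\frac{w^4}{12}\le g_n(w)\le\frac{w^2}2-c_0\min\{\sqrt n\,w^2,\ w^4\}. \tag{13}$$
For all large $n$, the right side is at most $C_0-w^2$ with an absolute constant $C_0$. The second identity in (12) then gives $1/c_n=O(n^{-1/4})$. Since every $c_n$ is positive, (b) follows.

(c) Take any subsequence along which the bounded sequence $\gamma_n-\sqrt n$ converges, say to $\kappa'$. Along it, $\sqrt n(1-b)\to2\kappa'$, so $g_n(w)\to\kappa'w^2-w^4/12$ for each $w$. By (13), for large $n$ the functions $|e^{g_n(w)}-1|/w^2$ are bounded by a fixed multiple of $\min\{1,w^{-2}\}$.

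Dominated convergence in the first identity of (12) shows that $\kappa'$ solves the equation in (c). The left side of that equation is strictly increasing in $\kappa$, so all subsequential limits coincide. ■
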